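# A Single Agent Generically Reveals Every Belief under Social Pressure in Networks with Self-Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interacting Pólya urn model, each agent holds a hidden belief and repeatedly declares an opinion under pressure from her neighbors. Existing estimators of an agent's belief require observing that agent. We show that, generically, one agent reveals the beliefs of all the others. Take any connected undirected graph with a self-loop at every agent, with weights known to the observer. For almost every choice of weights and bias parameters, the infinite sequence of declarations of any one agent almost surely determines every bias parameter. This holds whether or not the network approaches consensus. The network can also be recovered, up to relabeling, if it belongs to a given countable list and its overall coupling strength is known and avoids a countable set. This covers all connected unweighted graphs with a known generic self-weight. Recovery can be slow: for a known generic network without consensus whose Jacobian eigenvalues lie below $1/2$, the optimal error after $T$ steps has order $(\log T)^{-1/2}$. Examples show that neither the self-loops nor the genericity of the network can simply be dropped.

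## I. Introduction and Related Work

People adjust what they say to the company they keep, so public statements are an unreliable guide to private convictions. Jadbabaie, Makur, Mossel and Salhab [1] introduced the *interacting Pólya urn model* to ask how much of the private picture can be recovered. On the complete graph, they gave estimators that succeed unless a large majority forces consensus.

Tang, Adler, Ajorlou and Jadbabaie [2] extended the model to arbitrary undirected networks and heterogeneous biases, and characterized consensus by an eigenvalue condition. In [3] they proved that maximum likelihood recovers an agent's bias, even under consensus, from her declarations and those of her neighbors. These results say nothing about agents who are never observed. We study the extreme case in which all agents but one are hidden.

Inference from one vertex has been studied for other processes. Return times of a random walk reveal eigenvalues but need not determine the graph [4], and neither do walk counts [5]. Observing a noisy voter model at one vertex distinguishes almost all pairs of graphs [6]. Mauroy and Hendrickx [7] recover the Laplacian spectrum of a deterministic network of identical units from few nodes, and show that non-identical units can defeat this. Hayden, Yuan and Gonçalves [8] study when intrinsic noise identifies the dependencies among the measured states of a linear network. Here the agents are non-identical, the process is nonlinear and non-stationary, and we want the parameters of the unmeasured agents.

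### A. Contributions

Networks are connected and undirected, with a self-loop at every agent unless stated otherwise. Our contributions are:

1. For almost every known weighted network and almost every bias vector, the declarations of any one agent almost surely determine all inherent beliefs, with or without consensus (Corollary 1).
2. For almost every bias vector, they also identify the network and the number of agents among countably many candidates. This requires a known coupling strength outside a countable exceptional set, which is finite for a finite list of candidates (Theorem 3).
3. For a known generic network with an interior limit and Jacobian eigenvalues below $1/2$, the optimal error is of order $(\log T)^{-1/2}$ (Theorem 4).

*Reading the fluctuations.* The observed agent's long-run frequency is a single number, and under consensus it is just $0$ or $1$. The remaining information lies in her fluctuations at the times $2,4,8,\dots$. From one sample path we extract every eigenvalue of the Jacobian at the limit, together with a weight for each. We call these data the *signature*. The split into slow and fast modes used here is classical for linear urns [9]. We treat the nonlinearity with Poincaré's normal form, which is closely related to the Koopman expansion in [7].

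*Solving the inverse problem.* We then show that the signature generically determines the model. When the coupling is weak, the weight of each eigenvalue lists the shortest paths from the observed agent to one hidden agent. A valuation on $\mathbb R$ lets us run this argument at any generic coupling strength, however large. Placing a valuation on the reals is a device familiar from Monsky [10], and identifying a graph from generic measurements has a precedent in rigidity theory [11].

## II. Model Description

### A. Graph Notation

There are $n\ge2$ agents. The weight matrix $A=(a_{ij})$ is symmetric, nonnegative and irreducible. Except in Proposition 1, we assume $a_{ii}>0$ for all $i$. Let $\deg(i)=\sum_j a_{ij}$, $w_{ij}=a_{ij}/\deg(i)$ and $W=(w_{ij})$. The observed agent is $o$. We write $d(i,j)$ for graph distance and set $d(i)=d(o,i)$.

A *template* $(\bar A,o)$ is such a network, normalized by $\bar a_{oo}=1$. For a *coupling strength* $\epsilon>0$, the network $A_\epsilon$ is obtained by multiplying the off-diagonal entries of $\bar A$ by $\epsilon$.

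### B. Inherent Beliefs and Declared Opinions

We use the dynamics of [2]. Agent $i$ has a bias parameter $\gamma_i>0$. Her inherent belief is $\phi_i=1$ if $\gamma_i>1$ and $\phi_i=0$ if $\gamma_i<1$. For $\beta\in[0,1]^n$, put $\mu=W\beta$ and

$$f(u,\gamma)=\frac{\gamma u}{1+(\gamma-1)u},\qquad F_i(\beta)=f(\mu_i,\gamma_i).$$

The initial condition $\beta(1)\in(0,1)^n$ is arbitrary. Given the history $\mathcal H_t$, the declarations $\psi_{i,t+1}\in\{0,1\}$ are independent with means $F_i(\beta(t))$, and

$$\beta(t+1)=\beta(t)+\frac{\psi(t+1)-\beta(t)}{t+1}.$$

A *model* is a triple $(A,o,\gamma)$. Two models are *isomorphic* if they differ by a relabeling of the agents. The observer sees only $(\psi_{o,t})_{t\ge2}$.

We use the following facts from [2, Sections III and IV]. They hold on connected non-bipartite networks when $\gamma\ne\mathbf1$.

- Almost surely, $\beta(t)$ approaches the set of fixed points of $F$, and every agent declares each opinion infinitely often.
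- Every fixed point other than $\mathbf0$ and $\mathbf1$ lies in $(0,1)^n$.
- For $x\in\{\mathbf0,\mathbf1\}$, the probability that $\beta(t)\to x$ is $1$ if $\lambda_{\max}(DF(x))\le1$, and $0$ otherwise. In the first case there is no interior fixed point.

## III. Fluctuation Analysis

### A. Equilibria and the Signature

At an interior fixed point $\beta$, the Jacobian has entries

$$DF(\beta)_{ij}=\frac{\beta_i(1-\beta_i)}{\mu_i(1-\mu_i)}\,w_{ij}.\tag{1}$$

At $\mathbf0$ it equals $\operatorname{diag}(\gamma)W$. In both cases it is self-adjoint for a diagonal inner product, so its eigenvalues are real. Uniqueness statements like the next one are known for deterministic selection–migration models [12].

**Lemma 1.** *If all $\gamma_i\ne1$, then $\beta(t)$ converges almost surely to a deterministic point $\beta^*$ that does not depend on $\beta(1)$. If an interior fixed point exists, it is unique, it equals $\beta^*$, and $\lambda_{\max}(DF(\beta^*))<1$.*

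*Proof.* Write $\operatorname{odds}(u)=u/(1-u)$. An interior fixed point satisfies $\operatorname{odds}(\beta_i)=\gamma_i\operatorname{odds}(\mu_i)$, so $\beta_i\neq\mu_i$. Since $w_{ii}>0$, every strictly concave $\varphi$ satisfies

$$\sum_jw_{ij}\varphi(\beta_j)<\varphi(\mu_i).\tag{2}$$

Suppose $\beta'$ is another interior fixed point. By symmetry, assume $r=\max_i\operatorname{odds}(\beta_i')/\operatorname{odds}(\beta_i)>1$. Applying (2) to $\varphi=f(\cdot,r)$ gives $\operatorname{odds}(\mu'_i)<r\operatorname{odds}(\mu_i)$. Hence $\operatorname{odds}(\beta'_i)<r\operatorname{odds}(\beta_i)$ for all $i$, a contradiction.

Thus there are at most three fixed points. The steps of $\beta(t)$ tend to zero, so the facts above give convergence and identify the limit. Finally, (1) and (2) with $\varphi(u)=u(1-u)$ show that the Jacobian strictly decreases each entry of the positive vector $(\beta_i(1-\beta_i))_i$. Its spectral radius is therefore below $1$. ∎

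If $\beta^*=\mathbf1$, which the observer can detect, we exchange the two opinions and replace each $\gamma_i$ by $1/\gamma_i$. Put $J=DF(\beta^*)$. Two cases remain.

- *Interior case:* set $\theta=1$ and $s_j=\beta_j^*(1-\beta_j^*)/\big(\beta_o^*(1-\beta_o^*)\big)$.
- *Consensus case* ($\beta^*=\mathbf0$): set $\theta=\lambda_{\max}(J)$, and let $s$ be the positive right eigenvector with $s_o=1$.

**Definition 1.** Suppose all $\gamma_i\ne1$, the eigenvalues $\lambda_1,\dots,\lambda_n$ of $J$ are simple, and $\lambda_k+\lambda_l\ne\theta$ for all $k,l$. Let $P_k$ be the spectral projectors, and put

$$\Sigma_{kl}=\sum_jP_k(o,j)P_l(o,j)s_j,\qquad V_{kl}=\frac{\Sigma_{kl}}{\theta-\lambda_k-\lambda_l},\qquad R_k=\sum_lV_{kl}.$$

The *signature* consists of $\beta_o^*$, recorded before any exchange of opinions, and the set of pairs $(\lambda_k,R_k)$. The model is *regular* if, in addition, $1,\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb Q$ and every $R_k$ is nonzero.

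For the rest of this section the model is regular. In particular $\lambda_{\max}(J)<1$. Constants in almost sure $O(\cdot)$ bounds may be random.

### B. Tools from Stochastic Approximation

Let $\delta(t)=\beta(t)-\beta^*$.

**Lemma 2.** *There is a deterministic $\eta>0$ such that, almost surely, $\delta(t)=O(t^{-\eta})$ and*

$$t^{1-\theta}\operatorname{Var}(\psi_{j,t+1}\mid\mathcal H_t)\to\zeta s_j.$$

*In the interior case, $\zeta=\beta_o^*(1-\beta_o^*)$. In the consensus case, $\zeta=\theta\lim_t t^{1-\theta}\beta_o(t)\in(0,\infty)$.*

*Proof.* In the interior case, use a norm for which $J$ is self-adjoint. When $\delta(t)$ is small,

$$\mathbb E\big[\|\delta(t+1)\|^2\mid\mathcal H_t\big]\le\Big(1-\frac{1-\lambda_{\max}(J)}{t+1}\Big)\|\delta(t)\|^2+\frac C{t^2}.$$

Take $0<2\eta<1-\lambda_{\max}(J)$. The conditional expected increments of $t^{2\eta}\|\delta(t)\|^2$ then have almost surely summable positive parts. By the Robbins–Siegmund theorem [13], a nonnegative sequence with this property converges. The variance statement follows from Lemma 1.

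In the consensus case, let $u$ be a positive left eigenvector of $J$, and put $N_t=t\,u^\top\beta(t)$. This sequence increases to infinity with bounded jumps. The ratios $z_t=(N_{t+1}-N_t)/N_t$ satisfy $z_t^2\le C(1/N_t-1/N_{t+1})$, so $\sum z_t^2$ is bounded by a constant. Hence both $\sum(z_t-\mathbb E[z_t\mid\mathcal H_t])$ and $\sum(\log(1+z_t)-z_t)$ converge almost surely. Moreover,

$$\mathbb E[z_t\mid\mathcal H_t]=\frac{\theta+O(\|\beta(t)\|)}t.$$

Since $\beta(t)\to\mathbf 0$, we get $N_t=t^{\theta+o(1)}$. The error terms are therefore summable, so $N_t/t^\theta$ has a positive finite limit. In particular, $\beta(t)=O(t^{\theta-1})$.

Let $u'$ be a left eigenvector for another eigenvalue $\lambda$, and put $N'_t=t\,u'^\top\beta(t)$. The martingale increments of $N'_t$ have conditional variance $O(t^{\theta-1})$, so their sum is $o(t^\theta)$. Thus

$$N'_t=\lambda\sum_{\tau<t}N'_\tau/\tau+o(t^\theta).$$

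The finite number $L=\limsup|N'_t|/t^\theta$ satisfies $L\le|\lambda|L/\theta$. Since $J$ is primitive, $|\lambda|<\theta$, and so $L=0$. Hence $t^{1-\theta}\beta(t)$ converges to a positive multiple of $s$, which gives the claim. ∎

We next remove the nonlinear terms. The forms $\delta\mapsto(P_k\delta)_o$ are nonzero because $R_k\ne0$. They are left eigenvectors of $J$, they form a coordinate system, and their sum is $\delta_o$.

Fix an integer $N\ge\max(2,1/\eta)$. There are polynomials $\Phi_k(\delta)=(P_k\delta)_o+O(\|\delta\|^2)$ such that

$$\nabla\Phi_k(\delta)\cdot\big(F(\beta^*+\delta)-\beta^*-\delta\big)=(\lambda_k-1)\Phi_k(\delta)+O(\|\delta\|^N).\tag{3}$$

Indeed, we can solve (3) degree by degree in these coordinates. The monomial with exponent $\alpha$, where $|\alpha|\ge2$, requires division by $\sum_l\alpha_l(\lambda_l-1)-(\lambda_k-1)$, which is nonzero by regularity. Truncating the local inverse of $\Phi$ gives a polynomial $\Psi$ with

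$$\delta_o=\Psi(\Phi(\delta))+O(\|\delta\|^N),\qquad\Psi(Y)=\sum_kY_k+O(\|Y\|^2).\tag{4}$$

Define

$$Z_k(t)=t\,\Phi_k(\delta(t)),\qquad\xi_k(t+1)=\nabla\Phi_k(\delta(t))\cdot\big(\psi(t+1)-F(\beta(t))\big).$$

The $\xi_k$ are bounded martingale differences. Taylor's formula, (3) and Lemma 2 give

$$Z_k(t+1)=(1+\lambda_k/t)Z_k(t)+\xi_k(t+1)+O(1/t),\tag{5}$$

$$\mathbb E[\xi_k(t+1)\xi_l(t+1)\mid\mathcal H_t]=(\zeta\Sigma_{kl}+o(1))\,t^{\theta-1}.\tag{6}$$

Now sample at dyadic times. Put $q_k=2^{\lambda_k-\theta/2}$, $X_k(m)=2^{-m\theta/2}Z_k(2^m)$ and

$$e_k(m)=2^{-m\theta/2}\sum_{2^{m-1}<t\le2^m}(2^m/t)^{\lambda_k}\xi_k(t)\qquad(m\ge1).$$

Multiply (5) by $(t+1)^{-\lambda_k}$, use $Z_k(t)=O(t)$, and sum over a dyadic block. This yields

$$X_k(m+1)=q_kX_k(m)+e_k(m+1)+O(2^{-m\theta/2}).\tag{7}$$

We write $\operatorname{avg}u(m)$ for $\lim_M M^{-1}\sum_{m\le M}u(m)$.

**Lemma 3.** *Almost surely, $e_k(m)=O(m)$ and*

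$$\operatorname{avg}e_k(m+h)e_l(m)=\zeta(1-q_kq_l)V_{kl}\,\mathbb I\{h=0\}\qquad(h\ge0).\tag{8}$$

*If $U(m)$ is $\mathcal H_{2^m}$-measurable, then $\operatorname{avg}U(m)e_k(m+1)=0$ almost surely on the event that $\sum_{m\le M}U(m)^2=O(M)$.*

*Proof.* For an integer $L$, replace $\xi(t+1)$ by zero whenever its conditional second moment exceeds $Lt^{\theta-1}$. By (6), almost surely some $L$ causes no replacement. It suffices to work with the modified variables on that event.

For these variables, Rosenthal's martingale inequality [14] bounds the conditional fourth moments of $e(m)$ uniformly in $m$. Borel–Cantelli gives $e(m)=O(m)$.

The sum of the conditional covariances of the terms of $e_k(m)$ and $e_l(m)$ is a Riemann sum. By (6), it converges to

$$\zeta\Sigma_{kl}\int_{1/2}^1u^{\theta-1-\lambda_k-\lambda_l}\,du=\zeta(1-q_kq_l)V_{kl}.$$

Subtracting that sum from $e_k(m)e_l(m)$ leaves martingale differences with bounded second moments. Their average is zero, which proves (8) for $h=0$.

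On the event in the last assertion, $\sum U(m)^2/m^2<\infty$. Thus $\sum U(m)e_k(m+1)/m$ converges, and Kronecker's lemma proves that assertion. Applying it to a delayed copy of $e_l$ proves (8) for $h\ge1$. ∎

### C. Recovering the Signature

Call $k$ *fast* if $q_k<1$ and *slow* if $q_k>1$. Regularity excludes $q_k=1$. Define

$$\tilde X_k(m)=\begin{cases}\sum_{j=0}^{m-1}q_k^{\,j}\,e_k(m-j),&k\text{ fast},\\[2pt]-\sum_{j\ge1}q_k^{-j}e_k(m+j),&k\text{ slow},\end{cases}$$

and let $\tilde y(m)=\sum_k\tilde X_k(m)$. All these sequences are $O(m)$.

**Lemma 4.** *Almost surely, for some $c>0$,*

$$X_k(m)=\omega_kq_k^m+\tilde X_k(m)+O(2^{-cm}),\tag{9}$$

*where $\omega_k=0$ for fast $k$ and $\omega_k\ne0$ for slow $k$. Also, for $h\ge0$,*

$$\operatorname{avg}\tilde y(m+h)\tilde y(m)=\zeta\sum_{k\text{ fast}}R_kq_k^{h}-\zeta\sum_{k\text{ slow}}R_kq_k^{-h}.\tag{10}$$

*Proof.* Solving (7) gives (9), with $\omega_k=\lim q_k^{-m}X_k(m)$ for slow $k$.

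Averages of products of the $\tilde X_k$ and $e_l$ can be computed term by term from (8). To justify this, note that $\sum_{m\le M}\|e(m)\|^2=O(M)$. By Minkowski's inequality, the terms with $j>j_0$ then have a limiting mean square that tends to zero as $j_0\to\infty$. Summing the geometric series gives

$$\operatorname{avg}\tilde X_k(m+h)\tilde X_l(m)=\zeta V_{kl}\big(q_k^h\,\mathbb I\{k\text{ fast}\}-q_l^{-h}\,\mathbb I\{l\text{ slow}\}\big).$$

Summing over $k,l$ proves (10).

Let $k$ be slow. On the event $\omega_k=0$ we have $X_k=\tilde X_k+o(1)$, so

$$\operatorname{avg}X_k(m)e_k(m+1)=-\zeta q_k^{-1}(1-q_k^2)V_{kk}.$$

This is nonzero because $\Sigma_{kk}>0$. But $X_k(m)$ is $\mathcal H_{2^m}$-measurable and has bounded mean square on this event, so Lemma 3 makes the same average zero. The event therefore has probability zero. ∎

**Theorem 1.** *There is one Borel function of the sequence $(\psi_{o,t})_{t\ge2}$ that almost surely equals the signature, for every regular model and every initial condition.*

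*Proof.* The observed frequencies differ from $\beta_o(t)$ by $O(1/t)$. By Lemmas 1 and 2, they determine $\beta_o^*$, $\theta$ and $\zeta$. The observer can therefore form

$$y(m)=2^{-m\theta/2}\Big(\sum_{t=2}^{2^m}\psi_{o,t}-2^m\beta_o^*\Big).$$

By (9),

$$\Phi_k(\delta(2^m))=\omega_k2^{-m(1-\lambda_k)}+2^{-m(1-\theta/2)}\big(\tilde X_k(m)+O(2^{-cm})\big).$$

Both summands decay geometrically. Substitute them into (4) and multiply by $2^{m(1-\theta/2)}$. Every nonlinear term that contains a second summand still decays geometrically. After decreasing $c$, we obtain

$$y(m)=\sum_{z\in\mathcal E}c_z\,2^{m(z-\theta/2)}+\tilde y(m)+O(2^{-cm}).\tag{11}$$

Here all $c_z\neq0$, and $\mathcal E$ is a finite set of numbers $z>\theta/2$ of the form

$$z=1-\sum_l\alpha_l(1-\lambda_l),\qquad\alpha_l\in\mathbb Z_{\ge0}.$$

Regularity ensures that no number of this form equals $\theta/2$, and that different $\alpha$ give different $z$.

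For slow $k$, the coefficient at $z=\lambda_k$ is $\omega_k\ne0$, so $\lambda_k\in\mathcal E$. For fast $k$, we have $\theta-\lambda_k\notin\mathcal E$, since this number has coefficient $-1$ on $\lambda_k$.

The sequence $y$ determines the growing terms in (11). As long as the sequence is not $O(m)$, read off its leading base from the limit of successive ratios, read off the coefficient, and subtract that term. This recovers $\mathcal E$ and leaves $\tilde y+o(1)$. The observer thus obtains (10) for all $h$.

The bases $2^{-|\lambda_k-\theta/2|}$ in (10) are distinct and their coefficients are nonzero. So (10) determines $n$, the bases and the coefficients. Finally, $k$ is slow exactly when $\theta/2+|\lambda_k-\theta/2|\in\mathcal E$. This gives each pair $(\lambda_k,R_k)$. Every operation used is Borel. ∎

## IV. From the Signature to the Network

Fix a countable list $\mathcal L$ of templates. Let $K$ be the field of real numbers that are algebraic over the field generated by their entries. It is countable and contains the square roots of its positive elements.

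**Definition 2.** A model $(A_\epsilon,o,\gamma)$ with template in $\mathcal L$ is *generic* if $\epsilon,\gamma_1,\dots,\gamma_n$ are algebraically independent over $K$.

If $\epsilon\notin K$, almost every $\gamma$ gives a generic model. Exchanging the opinions preserves genericity.

In this section we write $\beta$ for $\beta^*$. Put $\nu=2$ in the interior case and $\nu=0$ in the consensus case. Let $\Delta=\operatorname{diag}(\bar a_{ii})$ and

$$x_i=\epsilon^{-\nu}J_{ii},\qquad S_{ij}=\frac{\bar a_{ij}}{\sqrt{\bar a_{ii}\bar a_{jj}}}\ \ (i\ne j),\qquad S_{ii}=0.$$

Then

$$\Delta^{1/2}J\Delta^{-1/2}=\epsilon^\nu H,\qquad H=\operatorname{diag}(x)(I+\epsilon S).$$

The eigenvalues of $H$ are $\ell_k=\epsilon^{-\nu}\lambda_k$. Let $\Pi_k$ be its spectral projectors. Definition 1 becomes

$$R_k=\sum_j\Pi_k(o,j)\,G_k(o,j)\,\sigma_j,\tag{12}$$

where $G_k=((\theta-\lambda_k)I-\epsilon^\nu H)^{-1}$ and $\sigma_j=\bar a_{jj}s_j$.

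### A. Tools from Valuation Theory

A *valuation* is a map $\operatorname{ord}$ from a field to $\mathbb R\cup\{\infty\}$, infinite only at $0$, such that

$$\operatorname{ord}(uv)=\operatorname{ord}u+\operatorname{ord}v,\qquad\operatorname{ord}(u+v)\ge\min(\operatorname{ord}u,\operatorname{ord}v).$$

It extends to any larger field [15]. We use valuations on $\mathbb R$ that vanish on $K\setminus\{0\}$ and have $\operatorname{ord}\epsilon=1$.

The symbol $\mathcal O(\epsilon^r)$ denotes a number of order at least $r$. It says nothing about ordinary size. A *unit* is a number of order $0$. Two numbers of nonnegative order have the same *residue* if their difference has positive order.

Call $x$ *free* if every nonzero polynomial over $K$ takes a unit value at $x$. The same then holds for nonzero rational functions over $K$. Changing a free $x$ by $\mathcal O(\epsilon^2)$ changes the value of each such function by $\mathcal O(\epsilon^2)$.

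**Lemma 5.** *For a generic model, the valuation can be chosen so that $x$ is free and*

- *$\operatorname{ord}\big(\beta_o(1-\beta_o)\big)=3$ in the interior case;*
- *$\theta=x_o+\mathcal O(\epsilon)$ in the consensus case.*

*Proof.* In the interior case, put $b_*=(1-\beta_o)/\epsilon^3$ and $b_i=\beta_i/\epsilon^{3d(i)}$ for $i\ne o$. In the consensus case, put $b_*=\theta$ and $b_i=s_i/\epsilon^{d(i)}$ for $i\ne o$.

In either case, $\gamma$ is a rational function over $K$ of $\epsilon$ and these $n$ numbers $b$. Hence $\epsilon$ and $b$ are algebraically independent over $K$. Take the order of vanishing in $\epsilon$ on the field $K(b)(\epsilon)$, and extend it to $\mathbb R$.

Set $b_o=1$, $L_o=\sum_{j\ne o}\bar a_{oj}$ and

$$L_i=\sum_{j:\,d(j)=d(i)-1}\frac{\bar a_{ij}}{\bar a_{ii}}\,b_j\qquad(i\ne o).$$

In the interior case, $1-\mu_o=\epsilon(L_o+\mathcal O(\epsilon))$, and $\mu_i=\epsilon^{3d(i)-2}(L_i+\mathcal O(\epsilon))$ for $i\ne o$. By (1),

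$$x_o=b_*/L_o+\mathcal O(\epsilon),\qquad x_i=b_i/L_i+\mathcal O(\epsilon).$$

In the consensus case, the equation $Js=\theta s$ gives

$$x_o=b_*+\mathcal O(\epsilon),\qquad x_i=\frac{b_*b_i}{b_i+L_i}+\mathcal O(\epsilon).$$

In both cases, the $n$ leading terms determine $b$ rationally, by induction on $d(i)$. They are therefore algebraically independent over $K$, so $x$ is free. The two other properties hold by construction. ∎

### B. Path Expansions

Walks in this subsection do not use self-loops. For a walk $\pi$, let $S(\pi)$ be the product of the entries of $S$ along it. Define the rational function

$$g_{ik}=\sum_{\substack{\pi:\,i\to k\\|\pi|=d(i,k)}}S(\pi)\prod_{j\in\pi,\ j\ne k}\frac{x_j}{x_k-x_j}.$$

Define $h_{ik}$ in the same way using walks of length $d(i,k)+1$. Neither kind of walk can repeat a vertex. For fixed $k$, the ratios $x_j/(x_k-x_j)$ are algebraically independent rational functions, and $g_{ik}$ is a nonzero polynomial in them with nonnegative coefficients. So $g_{ik}$ is a unit when $x$ is free.

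The next two lemmas do not assume that the model is generic.

**Lemma 6.** *The vector $x$ is free if and only if $\ell$ is. In that case the eigenvalues can be indexed by agents so that $\ell_k=x_k+\mathcal O(\epsilon^2)$. The right eigenvector $r_k$ of $H$ with $r_k(k)=1$ satisfies*

$$r_k(i)=\epsilon^{d(i,k)}\big(g_{ik}+\epsilon h_{ik}+\mathcal O(\epsilon^2)\big),\tag{13}$$

$$\Pi_k(o,j)=\frac{x_k}{x_j}\,r_k(o)\,r_k(j)\,\big(1+\mathcal O(\epsilon^2)\big).\tag{14}$$

*Proof.* The $m$th elementary symmetric function of $\ell$ equals

$$E_m(x)=\sum_{|B|=m}\det(I+\epsilon S_B)\prod_{i\in B}x_i,\tag{15}$$

where $S_B$ is a principal submatrix. Each determinant is $1+\mathcal O(\epsilon^2)$.

Suppose $\ell$ is free. If $B=\{i:\operatorname{ord}x_i<0\}$ were nonempty, its term in $E_{|B|}$ would be the unique term of least order. That order is negative, which is impossible. Thus, if either vector is free, all $x_i$ have nonnegative order.

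By (15), the polynomials $\prod(z-\ell_k)$ and $\prod(z-x_k)$ then agree coefficientwise up to $\mathcal O(\epsilon^2)$. Their roots have the same residues, which proves the equivalence. The residues are distinct, so evaluating at $z=x_k$ gives $\ell_k=x_k+\mathcal O(\epsilon^2)$.

For $i\ne k$, the eigenvector equation reads

$$r_k(i)=\epsilon\,\frac{x_i}{\ell_k-x_i}\sum_jS_{ij}\,r_k(j).$$

So the entry of least order is the one at $k$. Iterating the equation gives (13). Since $H$ is self-adjoint for $\sum_iu_iv_i/x_i$,

$$\Pi_k(o,j)=\frac{r_k(o)r_k(j)/x_j}{\sum_ir_k(i)^2/x_i},$$

which gives (14). ∎

**Lemma 7.** *Let $x$ be free. In the interior case, assume $\operatorname{ord}(\beta_o(1-\beta_o))=3$. In the consensus case, let $p$ be the agent with $\lambda_p=\theta$.*

*(a) In the consensus case with $p\ne o$, we have $\operatorname{ord}R_p>0$.*

*(b) In the interior case, and in the consensus case with $p=o$,*

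$$R_k=\epsilon^{2d(k)}\,C_k\,g_{ok}\big(g_{ok}+\epsilon(2h_{ok}+u_k)+\mathcal O(\epsilon^2)\big).\tag{16}$$

*Here $C_k=x_k/x_o$ in the interior case and $C_k=-1/x_o$ in the consensus case. The term $u_k$ is a rational function over $K$ of $x_k$ and the $x_i$ with $d(i)<d(k)$. Moreover, the matrix $\big(\Pi_k(o,j)G_k(o,j)\big)_{k,j}$ is invertible.*

*Proof.* The diagonal entries $D_i=\theta-\lambda_k-\epsilon^\nu x_i$ of $G_k^{-1}$ are units. Up to $\mathcal O(\epsilon^2)$, they equal $1$ in the interior case and $x_p-x_k-x_i$ in the consensus case. Expanding the inverse in the off-diagonal part gives $G_k(o,o)=1/D_o+\mathcal O(\epsilon^2)$ and

$$G_k(o,j)=\frac{\epsilon^{(1+\nu)d(j)}}{D_j}\Bigg(\sum_{\substack{\pi:\,o\to j\\|\pi|=d(j)}}S(\pi)\prod_{i\in\pi,\ i\ne j}\frac{x_i}{D_i}+\mathcal O(\epsilon)\Bigg).\tag{17}$$

*Interior case.* Equation (1) gives

$$\beta_i(1-\beta_i)=\epsilon^2x_i\,\mu_i(1-\mu_i)/w_{ii}.\tag{18}$$

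No $\beta_i$ has negative order, since otherwise (18) would fail at an index of least order. Hence the left side is $\mathcal O(\epsilon^2)$. As $\mu_i=\beta_i+\mathcal O(\epsilon)$, a second use of (18) improves this to $\mathcal O(\epsilon^3)$. Thus every $\sigma_j$ has nonnegative order.

A term of (12) with $j\ne o$ now has order at least

$$d(k)+d(j,k)+3d(j)\ge2d(k)+2.$$

The term $j=o$ gives (16) with $u_k=0$.

*Consensus case.* Here $\sigma_j=\sqrt{\bar a_{jj}}\,r_p(j)/r_p(o)$, which has order $d(j,p)-d(p)$. Term $j$ of (12) has order at least

$$d(k)+d(j,k)+d(j)+d(j,p)-d(p)\ge d(k).$$

Taking $k=p$ proves (a).

If $p=o$, this bound is $d(k)+d(j,k)+2d(j)$. For $j\ne o$ it is at least $2d(k)+2$, unless $j$ is a neighbor of $o$ on a shortest path to $k$, in which case it is $2d(k)+1$. By (13), (14) and (17), the leading coefficients of these exceptional terms involve only vertices on shortest paths from $o$ to $k$. They make up $u_k$, and the term $j=o$ gives the rest of (16).

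*Invertibility.* Divide row $k$ by $r_k(o)$ and column $j$ by $\epsilon^{(1+\nu)d(j)}$. The off-diagonal entries become $\mathcal O(\epsilon)$, because they contain the factor $r_k(j)$.

The diagonal entries are units provided the sum in (17) is a unit for $j=k$. Remove its common factor $x_o/D_o$ when $k\ne o$. Its leading term is then a nonzero polynomial in the quantities $x_i$ in the interior case, or $x_i/(x_o-x_k-x_i)$ in the consensus case, with $i\ne o,k$. These are algebraically independent, so the sum is a unit. The scaled determinant is therefore a unit. ∎

### C. Uniqueness

**Theorem 2.** *A generic model is regular, and $\epsilon,\lambda_1,\dots,\lambda_n$ are algebraically independent over $K$. Any model with template in $\mathcal L$, the same $\epsilon$ and the same signature is isomorphic to it.*

*Proof.* Use the valuation of Lemma 5. By Lemma 6, $\ell$ is free. In a polynomial expression $\sum_i\epsilon^ip_i(\ell)$ over $K$, the nonzero terms have distinct orders. This proves the algebraic independence. Lemma 7(b) gives $R_k\ne0$, so the model is regular.

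Mark the second model by primes. It falls in the same case and has the same $n$, $\theta$ and $\ell$. By Lemma 6, we can label its agents so that $x'=x+\mathcal O(\epsilon^2)$.

In the consensus case, the weight $R_o$ attached to the eigenvalue $\theta$ is a unit. This rules out alternative (a) of Lemma 7 for the second model. Hence (16) holds for both models. Comparing orders gives $d'(k)=d(k)$ for all $k$, and in particular $o'=o$.

*Step 1: $S'=S$.* Since $x$ is free, comparing leading terms in (16) gives $g_{ok}^2=g_{ok}'^{\,2}$ as rational functions. Nonnegativity of the coefficients gives $g_{ok}=g'_{ok}$. The next terms then give

$$2h_{ok}+u_k=2h'_{ok}+u'_k.\tag{19}$$

Each monomial of $g_{ok}$ identifies one shortest path, since its vertices are ordered by distance from $o$. So the two models have the same shortest paths from $o$, with the same weights. If $d(k)=d(j)+1$, extend a shortest path to $j$ by the step to $k$. Dividing the two weights gives $S_{jk}=S'_{jk}$.

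Now let $d(j)=d(k)$ with $j\ne k$. Neither $u_k$ nor $u'_k$ depends on $x_j$. The walks in $h_{ok}$ that visit $j$ are exactly the shortest paths to $j$ followed by the step to $k$. Differentiating (19) in $x_j$ therefore gives $S_{jk}=S'_{jk}$.

Both matrices vanish when $|d(j)-d(k)|\ge2$, so $S'=S$.

*Step 2: $x'=x$.* Both models now have the same polynomial map $E=(E_1,\dots,E_n)$ in (15), and $E(x')=E(x)$. Its Jacobian determinant at $x$ is $\pm\prod_{i<j}(x_i-x_j)+\mathcal O(\epsilon^2)$, a unit.

Suppose $x'\ne x$, and let $r\ge2$ be the least order of an entry of $x'-x$. Taylor's formula gives $DE(x)(x'-x)=\mathcal O(\epsilon^{2r})$. Hence $x'-x=\mathcal O(\epsilon^{2r})$, a contradiction.

Thus $H'=H$. By (12) and the invertibility in Lemma 7, also $\sigma'=\sigma$.

*Step 3: the consensus case.* We have $\sigma_j=\sqrt{\bar a_{jj}}\,r_o(j)$, and $r_o(j)\ne0$ is determined by $H$. So $\bar a'_{jj}=\bar a_{jj}$, and Step 1 gives $\bar A'=\bar A$. Finally, $\gamma_i=x_i/w_{ii}=\gamma'_i$.

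*Step 4: the interior case.* Put $\kappa_i=\bar a_{ii}/\bar a'_{ii}\in K$. From $\sigma'=\sigma$, $\beta'_o=\beta_o$ and (18),

$$\beta_i'(1-\beta'_i)=\kappa_i\beta_i(1-\beta_i),\qquad\frac{\mu'_i(1-\mu'_i)}{w'_{ii}}=\kappa_i\frac{\mu_i(1-\mu_i)}{w_{ii}}.\tag{20}$$

The $\beta_i$ are algebraically independent over $K(\epsilon)$, as in Lemma 5. So the derivations $\partial_i=\partial/\partial\beta_i$ are defined on $K(\epsilon,\beta)$ and extend uniquely to its algebraic extensions. By the first equation in (20), $\beta'_i$ is algebraic over $K(\beta_i)$. Hence, for $j\ne i$, the derivation $\partial_j$ annihilates both $\beta'_i$ and $\tau_i=\partial_i\beta'_i$.

Applying $\partial_i\partial_j$ to the second equation gives

$$w'_{ij}\tau_i\tau_j=\kappa_iw_{ij}\qquad(j\ne i).\tag{21}$$

Since $\tau_o=1$ and the graph is connected, every $\tau_i$ lies in $K(\epsilon)$. Differentiating the first equation in (20) once and then twice gives

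$$\tau_i(1-2\beta'_i)=\kappa_i(1-2\beta_i),\qquad\tau_i^2=\kappa_i.$$

Hence $(1-2\beta'_i)^2=\kappa_i(1-2\beta_i)^2$. Adding four times the first equation in (20) gives $\kappa_i=1$.

Thus $\bar A'=\bar A$, and (21) forces every $\tau_i$ to equal $1$. It follows that $\beta'=\beta$. The fixed point equations then give $\gamma'=\gamma$. ∎

The eigenvalues are algebraic functions of $\gamma$ over $K(\epsilon)$. By Theorem 2 and the Jacobian criterion for algebraic independence, the map from $\gamma$ to the ordered eigenvalues is a local diffeomorphism at every generic point.

## V. Inference from a Single Agent

**Theorem 3.** *Let $\mathcal L$ be a countable list of templates, each connected and undirected with a self-loop at every agent. For every $\epsilon>0$ outside a subset of the countable field $K$, there is a Borel map $\mathcal D$, depending only on $\mathcal L$ and $\epsilon$, with the following property.*

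*For every $(\bar A,o)\in\mathcal L$, Lebesgue-almost every $\gamma$, and every initial condition, $\mathcal D\big((\psi_{o,t})_{t\ge2}\big)$ is almost surely isomorphic to $(A_\epsilon,o,\gamma)$.*

*If $\mathcal L$ is finite, only finitely many values of $\epsilon$ are excluded.*

*Proof.* Let $\epsilon\notin K$. Represent each isomorphism class of generic models by listing the agents in increasing order of bias. By Theorem 2, the signature is an injective Borel function of these representatives. By the Lusin–Souslin theorem, its image and its inverse are Borel. Compose this inverse with the function of Theorem 1.

Now let $\mathcal L$ be finite. For each template, let $\mathcal B$ be the set of $(\epsilon,\gamma)$ at which one of the following occurs:

- the signature is undefined, or some $R_k$ vanishes;
- the map from $\gamma$ to the ordered eigenvalues is not a local diffeomorphism;
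- a non-isomorphic model from $\mathcal L$ with the same $\epsilon$ has the same signature.

By the Tarski–Seidenberg theorem [16], $\mathcal B$ is semialgebraic. It contains no generic point, so it has empty interior and lies in the zero set of a nonzero polynomial. For all but finitely many $\epsilon$, its slice is therefore a null set of $\gamma$.

Off $\mathcal B$, each nontrivial rational linear relation among $1,\lambda_1,\dots,\lambda_n$ holds only on a null set of $\gamma$, by the local diffeomorphism property. So almost every model is regular and is determined by its signature. The first paragraph now applies to these models. ∎

**Corollary 1.**

*(a) Fix a connected undirected graph with a self-loop at every agent. For almost every choice of positive weights and biases, an observer who knows the weights can almost surely determine every $\gamma_i$ and $\phi_i$ from the declarations of any one agent.*

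*(b) Suppose the network is an unknown connected graph with unit edge weights and a known transcendental self-weight $w$ at every agent. For almost every $\gamma$, one agent's declarations almost surely determine the number of agents, the graph and all biases, up to relabeling. Given an upper bound on the number of agents, this holds for all but finitely many $w>0$.*

*Proof.* For (a), take weights that are algebraically independent over $\mathbb Q$, and rescale so that $a_{oo}=1$. Let $\epsilon$ be one of the off-diagonal weights. It is transcendental over the entries of the resulting template, so Theorem 3 applies. The self-weights are distinct, so no relabeling ambiguity remains.

For (b), take $\epsilon=1/w$ and the list of all rooted connected graphs with unit weights and unit self-loops. ∎

The decoder uses the whole infinite sequence, but it yields consistent finite-time estimators. In the setting of (a), fix the initial condition and give $\gamma$ a prior with positive density and finite mean. Then $\gamma$ is almost surely a function of the observed sequence. By martingale convergence, the posterior mean converges to $\gamma$ almost surely, for almost every $\gamma$.

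## VI. Limits of Inference

### A. Speed of Recovery

Fix a network. Let $\mathcal U$ be the set of $\gamma$ with all $\gamma_i\neq1$, an interior limit, and $\lambda_{\max}(J)<1/2$. It is open by the implicit function theorem. To see that it is nonempty, take $\beta$ close to a $0/1$ vector that properly colors a spanning tree, and choose $\gamma$ to make $\beta$ a fixed point. By (1), $J$ is then close to zero.

**Theorem 4.** *Suppose the network has a self-loop at every agent and algebraically independent weights. Suppose the network and the initial condition are known.*

*(a) There is an estimator based on $(\psi_{o,t})_{t\le T}$ whose error is $O((\log T)^{-1/2})$ in probability, for almost every $\gamma\in\mathcal U$.*

*(b) For each $\gamma\in\mathcal U$, there are vectors $\gamma^{(T)}$ with $\|\gamma^{(T)}-\gamma\|$ of exact order $(\log T)^{-1/2}$ and the following property. For large $T$, the laws of $(\psi_{o,t})_{t\le T}$ under $\gamma$ and $\gamma^{(T)}$ are within $1/2$ in total variation.*

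Thus no estimator improves on the rate in (a) uniformly over an open subset of $\mathcal U$.

*Proof.* (a) Let $M=\lfloor\log_2T\rfloor$. All modes are fast, so $y=\tilde y+O(2^{-cm})$. No truncation is needed in Lemma 3, and its Riemann sums converge geometrically by Lemma 2. Its martingale sums have $L^2$ norm $O(\sqrt M)$, uniformly in the lag. Hence the empirical covariances of $y(1),\dots,y(M)$ approximate (10) within $O(M^{-1/2})$ in probability.

Replacing $\beta_o^*$ by the observed frequency at time $2^M$ changes $y(m)$ by $-2^{(m-M)/2}y(M)$. By Cauchy–Schwarz, this preserves the bound.

The values of (10) at $h=0,\dots,2n-1$ determine its $n$ bases. The dependence is smooth, since the relevant Jacobian is a confluent Vandermonde matrix with nonzero column factors. We thus estimate the eigenvalues within $O(M^{-1/2})$.

Among the vectors in $\mathcal U$ with these eigenvalues, choose the one nearest the posterior mean, using a default value if there is no unique choice. The posterior mean is consistent and the eigenvalue map is a local diffeomorphism at generic $\gamma$. This proves (a).

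(b) Increase one hidden coordinate of $\beta^*$ by a small $h>0$. Let $\gamma'$ be the bias vector that has the resulting point $\beta'^*$ as its equilibrium. Since $I-J$ is invertible, $\|\gamma'-\gamma\|$ has exact order $h$.

Fix a large time $t_0$. The laws of the two full processes up to $t_0$ differ by $o(1)$ as $h\to0$. We may therefore start both from the same state $\beta(t_0)$, drawn under $\gamma$.

*The coupling.* Divide later times into blocks, where the block starting at $t$ has length $L=\lceil t^{1/3}\rceil$. Run two copies of the network, with biases $\gamma$ and $\gamma'$, that share the declarations of $o$. A hidden agent declares $1$ when a uniform random variable falls below her current probability.

Draw her uniform variables for a whole block at its start. Let $p,p'$ be her probabilities in the two copies at that time, and let $B,B'$ count the variables below $p,p'$. A centered binomial variable lies within bounded quadratic Wasserstein distance of the Gaussian with the same variance, uniformly in $L$ and for $p$ in compact subsets of $(0,1)$ [17]. For such $p,p'$, we can thus couple the two sets of variables so that

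$$\mathbb E\big[(B-Lp)-(B'-Lp')\big]^2\le C\big(1+L(p-p')^2\big).$$

Do this independently for the hidden agents. Under the measure $\mathbb P$, agent $o$ uses her probability in the first copy. Under $\mathbb P'$, she uses her probability in the second. Her declarations then have the two laws to be compared.

*The distance between the copies.* Put $\delta'=\beta'-\beta'^*$ and $D=\delta-\delta'$, so that $D_o=0$ and $D(t_0)=O(h)$. Use the diagonal inner product for which $J$ is self-adjoint. Let $\tau$ be the first block start at which $\|\delta\|$ or $\|D\|$ exceeds a small fixed $r$. At earlier block starts,

$$\big(F(\beta)-\beta^*\big)-\big(F'(\beta')-\beta'^*\big)=JD+O\big((r+h)\|D\|+h\|\delta\|\big).$$

Within a block, the probabilities move by $O(L/t)$. A hidden agent's actual count therefore differs from $B$ or $B'$ by a variable whose first two absolute moments are $O(L^2/t)$.

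Fix $a$ with $1<a<2-2\lambda_{\max}(J)$. Take $r,h$ small and $t_0$ large. Expanding squares gives, under $\mathbb P$ and conditionally on a block start $t<\tau$,

$$\mathbb E\|\delta(t+L)\|^2\le\Big(1-\frac{aL}t\Big)\|\delta(t)\|^2+\frac{CL}{t^2},$$

$$\mathbb E\|D(t+L)\|^2\le\Big(1-\frac{aL}t\Big)\|D(t)\|^2+\frac{CL}t\Big(h^2\|\delta(t)\|^2+\frac{h^2}t+t^{-4/3}\Big).\tag{22}$$

Below, $C_0$ may depend on $t_0$, while $C$ does not. The first inequality gives $\mathbb E[\|\delta(t)\|^2;\,t<\tau]\le C_0/t$. Multiply (22) by $t+L$, use $(t+L)(1-aL/t)\le t-(a-1)L$, and sum over block starts. This gives

$$\sum_{t\le T}L\,\mathbb E\big[\|D(t)\|^2;\,t<\tau\big]\le C_0h^2\log T+Ct_0^{-1/3}.$$

Summing (22) without the multiplier and using Markov's inequality gives

$$\mathbb P(\tau\le T)\le\mathbb P\Big(\sup_{t\ge t_0}\|\delta(t)\|>r\Big)+C_0h^2+Ct_0^{-4/3}.$$

*The distance between the laws.* In a block starting at $t<\tau$, the two probabilities of agent $o$ stay away from $0$ and $1$. They differ by $O(\|D(t)\|+h\|\delta(t)\|+t^{-2/3})$. By the chain rule, the relative entropy of $\mathbb P$ with respect to $\mathbb P'$ up to time $\min(\tau,T)$ is at most $C_0h^2\log T+Ct_0^{-1/3}$.

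Choose $t_0$ large, and then $h=c/\sqrt{\log T}$ with $c$ small. Pinsker's inequality and the bound on $\mathbb P(\tau\le T)$ prove (b). ∎

### B. Networks That Hide Beliefs

**Proposition 1.** *Let $A$ be connected and non-bipartite, with self-loops optional. Suppose two distinct agents $j,k\neq o$ have identical rows in $A$. Let $\gamma$ and $\gamma'$ agree at all other agents, with $\gamma_j+\gamma_k=\gamma'_j+\gamma'_k$, and use the same initial condition. If $\lambda_{\max}(\operatorname{diag}(\gamma)W)<1/2$, then the law of $(\psi_{o,t})_{t\ge2}$ under $\gamma$ is absolutely continuous with respect to its law under $\gamma'$.*

*Proof.* Record $\psi_{j,t}+\psi_{k,t}$ together with the declarations of all other agents. The past of this record determines every $\mu_i(t)$, and $\mu_j(t)=\mu_k(t)$. Since $f(u,\gamma)=\gamma u+O(u^2)$, the two conditional laws of the next record differ by $O(\mu_j(t)^2)$ in total variation. Both have full support.

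Under $\gamma$ we have $\beta(t)\to\mathbf0$. The bound $\beta(t)=O(t^{\theta-1})$ in Lemma 2 used neither regularity nor self-loops. Since $\theta<1/2$, it follows that $\sum_t\mu_j(t)^2<\infty$ almost surely.

The squared conditional Hellinger distances are therefore almost surely summable. For locally equivalent laws, this implies absolute continuity by the Kabanov–Liptser–Shiryaev criterion [18, Section VII.6]. ∎

For example, take a star with at least two leaves and a self-loop only at its center $o$. Alternatively, take the complete graph with unit weights and unit self-loops on $n\ge4$ agents. If the other biases are small, we may replace $(\gamma_j,\gamma_k)=(0.9,0.9)$ by $(1.5,0.3)$. This changes the number of agents who believe $1$, and the same translation works on an open set of biases. No decoder can then be correct for almost every $\gamma$.

The star shows that the self-loop assumption cannot simply be removed from Theorem 3. The complete graph shows that exceptional values of $\epsilon$ do occur.

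## VII. Conclusion

On connected undirected networks with self-loops and generic parameters, social pressure carries every agent's belief into the declarations of every other agent. One agent's record determines all beliefs, even when the network approaches consensus. With a known generic coupling strength, it also identifies the network among countably many candidates.

Several questions remain open. We have not treated an unknown coupling strength, or non-generic biases such as the common honesty parameter of [1]. The signature contains only $2n+1$ numbers, so our method does not recover unrestricted real weights. The optimal rate is also undetermined under consensus and in the presence of slow modes.
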